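# On the sharp curvature condition for the solution stability of variational conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the parametric variational condition

$$0\in f(\mu,x)+N_{K(\lambda)}(x)$$

when the radius of prox-regularity $r$ of $K(\lambda)$ may tend to zero together with the local Hausdorff distance $d$ from $K(\lambda)$ to a prox-regular set $K(\lambda_0)$. We show that an isolated solution of nonzero degree persists whenever $d\to0$ and $d/r\to0$, and that this rate cannot be improved. Suppose that the data are smooth, that the solution is nondegenerate (which includes $f\ne0$ and strict complementarity), and that its reduced Jacobian is not a symmetric definite matrix. Then the worst displacement of the solution, in a norm determined by that Jacobian, is $(2+o(1))\sqrt{d/r}$ as $r\to0$ and $d/r\to0$. This occurs even for strongly monotone affine problems on a half-space of $R^3$. For each fixed bound $d/r\le c<1$ we also find the best angle in a boundary condition that guarantees existence.

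**Keywords** Solution stability · Parametric variational conditions · Prox-regular set · Degree theory · Lower semicontinuity

## 1 Introduction

A small perturbation of a nonconvex set can change its normal cones drastically. Stability theorems for variational conditions therefore restrict the curvature of the perturbed sets. This paper determines how much restriction is needed.

Let $M$ and $\Lambda$ be topological spaces, $f:M\times R^n\to R^n$ a continuous function and $K:\Lambda\to2^{R^n}$ a multifunction with closed values. We write $S(\mu,\lambda)$ for the solution set of

$$0\in f(\mu,x)+N_{K(\lambda)}(x). \tag{1}$$

Here $N_K(x)=\{v:\langle v,y-x\rangle\le o(|y-x|)\text{ for }y\in K\}$ if $x\in K$, and $N_K(x)$ is empty otherwise. We are interested in whether a given $x_0\in S(\mu_0,\lambda_0)$ persists when the parameters move. Let us first describe the closest earlier work.

For convex sets, Yen [16] proved Hölder continuity with exponent $1/2$ in $\lambda$ when $f$ is strongly monotone and Lipschitz and $K$ is pseudo-Lipschitz. The degree-theoretic treatment of convex problems is presented in [5]. Mordukhovich, Nghia and Pham [11] obtained Hölder stability for nonconvex problems under prox-regularity with compatible parametrization, where one constant serves for all nearby $\lambda$.

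Robinson [14] established persistence for nonconvex sets by means of the degree of a localized normal map. Kien and Wong [9] used the natural map instead. We use the Brouwer degree with its existence, excision and homotopy properties (see [4]), and we start from the following result.

**Theorem 1.1** ([9], Theorem 2.2) *Let $X_0$ and $\Lambda_0$ be neighborhoods of $x_0$ and $\lambda_0$. Assume that:*

*(i) for some open neighborhood $Z_0$ of $x_0$, the multifunction $(\lambda,z)\mapsto(I+N_{K(\lambda)})^{-1}(z)\cap X_0$ is a continuous function $\pi$ on $\Lambda_0\times Z_0$;*

*(ii) for some bounded open neighborhood $X_1\subset X_0$ of $x_0$ and all small $\rho>0$, the map $x\mapsto x-\pi(\lambda_0,x-\rho f(\mu_0,x))$ has $x_0$ as its only zero in $\overline X_1$ and has nonzero degree on $X_1$.*

*Then there is a bounded open neighborhood $\Omega$ of $x_0$ for which $\hat S:=S\cap\Omega$ has these properties:*

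*(a) $\hat S(\mu_0,\lambda_0)=\{x_0\}$, and $\hat S$ has nonempty values near $(\mu_0,\lambda_0)$;*

*(b) $\hat S$ is lower semicontinuous at $(\mu_0,\lambda_0)$.*

We will see that condition (i) forces a positive lower bound on the radii of prox-regularity. By contrast, strict local minimizers persist without any curvature bound (see [13], and [10] for a comparison with other critical points). In geometric inference, a small ratio of Hausdorff distance to reach is known to control normals [3] and homotopy type [1]. Those works do not treat problem (1).

How fast, then, may the radii tend to zero in Theorem 1.1? Theorem 2.2 shows that (i) can be replaced by $d\to0$ and $d/r\to0$, in the notation of the abstract. Our main result, Theorem 2.3, gives the matching lower bound with its exact constant at *every* nondegenerate solution (Definition 2.2) whose reduced Jacobian is not symmetric definite. Proposition 2.1 shows that the excluded matrices are true exceptions, and the closing examples show that the constants in the underlying existence theorem are best possible.

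Two ideas are borrowed. Lemma 2.1 is an estimate of the kind found in [3]. The idea of moving a zero of a one-form along a leaf of its kernel comes from Giroux's elimination lemma in contact topology [7]. We need a quantitative construction of this kind, including the case where all leaves spiral, and we give it in full.

## 2 Main results

Throughout, $W\subset R^n$ is open, $B(x,b)$ is an open ball, and $\Pi_K$ is the metric projection. For $f:W\to R^n$, the set of solutions of $0\in f(x)+N_K(x)$ in $W$ is denoted by $S(f,K)$.

**Definition 2.1** (cf. [6,12]) A closed set $K$ is *$r$-prox-regular in $W$* if

$$\langle v,y-x\rangle\le\frac{|v|}{2r}|y-x|^2\qquad(x\in K\cap W,\ v\in N_K(x),\ y\in K). \tag{2}$$

Fix a closed set $K_0$ that is $R$-prox-regular in $W$ for some $R>0$. We write $K\in\mathcal K(d,r)$ if $K$ is $r$-prox-regular in $W$, every point of $K\cap W$ is within distance $d$ of $K_0$, and every point of $K_0\cap W$ is within distance $d$ of $K$.

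For $|v|=1$, inequality (2) says that $B(x+rv,r)$ misses $K$. It implies that $N_K$ has closed graph over $W$. If $x\in K\cap W$ and $z-x\in N_K(x)$, then expanding the square gives

$$|z-y|^2\ge|z-x|^2+\Big(1-\frac{|z-x|}{r}\Big)|y-x|^2\qquad(y\in K). \tag{3}$$

Hence $\Pi_K$ is single-valued and continuous at points whose distance to $K$ is less than $r$ and whose nearest points lie in $W$. Also, if $y\in K$ and $y^+$ is a nearest point of $K$ to $y-h$, then

$$|y^+-y|^2\le2\langle h,y-y^+\rangle,\qquad |y^+-y|\le2|h|,\qquad y-h-y^+\in N_K(y^+). \tag{4}$$

Let $f_0:W\to R^n$ be continuous. Let $\Omega$ be bounded and open, with $\overline\Omega\subset W$ and $S(f_0,K_0)\cap\partial\Omega=\emptyset$. Put $\Omega_a=\{x\in\Omega:\operatorname{dist}(x,K_0)<a\}$. For small $a,\rho>0$, the natural map

$$F_\rho(x)=x-\Pi_{K_0}(x-\rho f_0(x))$$

is continuous on $\overline{\Omega_a}$, and its zeros are the solutions in $\Omega$. By excision and homotopy,

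$$\operatorname{ind}(f_0,K_0,\Omega):=\deg(F_\rho,\Omega_a,0)$$

does not depend on these small $a,\rho$.

For $x\in K_0\cap W$, let $\alpha(x)$ be the least angle between $-f_0(x)$ and a nonzero vector of $N_{K_0}(x)$. We set $\alpha(x)=0$ if $f_0(x)=0$, and $\alpha(x)=\infty$ if $f_0(x)\neq0$ and $N_{K_0}(x)=\{0\}$. The function $\alpha$ is lower semicontinuous and vanishes exactly on $S(f_0,K_0)$.

**Theorem 2.1** *Let $0<c<1$ and $\theta_c=2\arcsin\sqrt c$. Let $f_0:W\to R^n$ be continuous, and let $\Omega$ be bounded and open with $\overline\Omega\subset W$. Assume that:*

*(i) $\alpha(x)>\theta_c$ for all $x\in K_0\cap\partial\Omega$;*

*(ii) $\operatorname{ind}(f_0,K_0,\Omega)\ne0$.*

*Then there is $\eta>0$ such that $S(f,K)\cap\Omega\ne\emptyset$ whenever $f$ is continuous, $|f-f_0|\le\eta$ on $\overline\Omega$, and $K\in\mathcal K(d,r)$ with $d\le\min\{\eta,cr\}$.*

The proof in [9] joins two natural maps with a common step $\rho$. No such step is available here, since $\Pi_K$ may be single-valued only very near $K$. We use many short steps instead. We first compare the normal cones.

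**Lemma 2.1** *Let $K\in\mathcal K(d,r)$ with $d<r$ and $r+d\le R/2$. Let $x\in K$ satisfy $B(x,3r)\subset W$, and let $v\in N_K(x)$ be a unit vector. Then there are $p\in K_0$ and a unit vector $\nu\in N_{K_0}(p)$ such that*

$$|p-x|\le d+\sqrt{8rd},\qquad\langle\nu,v\rangle\ge1-\frac{2d}r-\frac{4d}R.$$

*Proof* Put $z=x+rv$, so that $\operatorname{dist}(z,K)=r$. Choose $q\in K_0$ with $|q-x|\le d$, and let $p$ be a nearest point of $K_0$ to $z$. Then $|z-p|\le|z-q|\le r+d$. Thus $p\in W$, which gives $|z-p|\ge r-d$. By (3) for $K_0$,

$$(r+d)^2\ge(r-d)^2+\tfrac12|q-p|^2.$$

Hence $|q-p|^2\le8rd$. With $\nu=(z-p)/|z-p|$ we obtain

$$r-d\le\langle\nu,z-p\rangle=r\langle\nu,v\rangle+\langle\nu,x-q\rangle+\langle\nu,q-p\rangle\le r\langle\nu,v\rangle+d+\frac{4rd}R.\qquad\square$$

*Proof of Theorem 2.1* The class $\mathcal K(d,r)$ grows when $d$ increases or $r$ decreases. We may therefore assume that $d>0$ and $r=d/c$. The number $\eta\le1$ will be decreased several times, independently of $f$ and $K$.

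*Step 1.* We claim that, for suitable $b,\gamma,\eta>0$,

$$\operatorname{dist}(-f(x),N_K(y))\ge\gamma\qquad(x\in K\cap\partial\Omega,\ y\in K,\ |y-x|\le b). \tag{5}$$

Otherwise there are $d_j\to0$, sets $K_j\in\mathcal K(d_j,d_j/c)$, points $y_j\to x\in K_0\cap\partial\Omega$ and vectors $v_j\in N_{K_j}(y_j)$ with $v_j\to-f_0(x)\neq0$. Apply Lemma 2.1 and pass to a subsequence. We get a unit vector $\nu\in N_{K_0}(x)$ with

$$\langle\nu,-f_0(x)\rangle\ge(1-2c)|f_0(x)|.$$

Since $1-2c=\cos\theta_c$, this contradicts (i).

*Step 2.* Decrease $b$ so that the closed $2b$-neighborhood of $\overline\Omega$ lies in $W$. All nearest points used below lie in this neighborhood. Put

$$L=1+\max_{\overline\Omega}|f_0|,\qquad\tau=\frac b{4L},\qquad\varepsilon=\min\Big\{\frac b2,\frac{\tau\gamma^2}{4L}\Big\}.$$

Fix $a,\rho$ as in the definition of the index, with $a+2\rho L\le\varepsilon/2$. Require $5\eta\le\varepsilon$ and $2\eta\le a$. For $t\in[0,1]$ and $x\in\overline{\Omega_a}$ define

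$$G_t(x)=\Pi_{K_0}(x-(1-t)\rho f_0(x)),\qquad H_t(x)=\Pi_K(G_t(x)).$$

These maps are continuous because $d<r$. They satisfy $|G_t(x)-x|\le\varepsilon/2$ and $|H_t-G_t|\le d$. Since $I-G_0=F_\rho$, for small $\eta$ we have

$$\deg(I-H_0,\Omega_a,0)\ne0. \tag{6}$$

By (4), $\langle f_0(x),G_0(x)-x\rangle<0$ on the compact set $K_0\cap\partial\Omega$. As $d\to0$, points of $K\cap\partial\Omega$ can accumulate only on this set. So for small $\eta$,

$$\langle f(x),H_0(x)-x\rangle<0\qquad(x\in K\cap\partial\Omega). \tag{7}$$

*Step 3.* Now fix $f$ and $K$. Choose $a'\in(0,d]$ with $d+2a'<r$, and put

$$U=\{x\in\Omega:\operatorname{dist}(x,K)<a'\}\subset\Omega_a.$$

A map with values in $K$ has all its fixed points in $K$. Thus (6) holds with $U$ in place of $\Omega_a$, and any fixed point of such a map on $\partial U$ belongs to $K\cap\partial\Omega$. On $\overline U$ we extend the homotopy by

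$$H_t(x)=\Pi_K\big((2-t)\Pi_{K_0}(x)+(t-1)x\big),\qquad 1\le t\le2.$$

The argument of $\Pi_K$ is within $d+a'$ of $x$, hence within $d+2a'<r$ of $K$. Therefore $H$ is continuous, $H_2=\Pi_K$, and $|H_t(x)-x|\le\varepsilon$ for all $t\in[0,2]$.

*Step 4.* Choose an integer $N$ such that $\sigma=\tau/N$ satisfies $\sigma L<r$. For $0\le s\le\sigma$, let $T_{x,s}(y)=\Pi_K(y-sf(x))$. By (4), the first $N$ iterates of $T_{x,s}$ starting from $H_t(x)$ stay within $\varepsilon+2\tau L\le b$ of $x$. They are thus well defined and continuous in $(x,s,t)$. Again by (4), $\langle f(x),\cdot\rangle$ does not increase along them.

Let $x\in K\cap\partial\Omega$. By (7), $T^N_{x,s}(H_0(x))\ne x$ for all $s\in[0,\sigma]$. When $s=\sigma$, (4) and (5) show that each step has length at least $\sigma\gamma$ and lowers $\langle f(x),\cdot\rangle$ by at least $\sigma\gamma^2/2$. Hence

$$\langle f(x),T^N_{x,\sigma}(H_t(x))-x\rangle\le L\varepsilon-\tau\gamma^2/2<0\qquad(0\le t\le2).$$

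These two homotopies show that $x\mapsto T^N_{x,\sigma}(\Pi_K(x))$ has a fixed point $x\in U\cap K$. At this point the total decrease of $\langle f(x),\cdot\rangle$ is zero, so every step is trivial by (4). Thus $x=\Pi_K(x-\sigma f(x))$, and $x\in S(f,K)$. □

**Theorem 2.2** *Let $K(\lambda_0)=K_0$, and let $x_0\in W$ be an isolated point of $S(\mu_0,\lambda_0)$. Assume that:*

*(i) $K(\lambda)\in\mathcal K(d(\lambda),r(\lambda))$, where $d(\lambda)\to0$ and $d(\lambda)/r(\lambda)\to0$ as $\lambda\to\lambda_0$;*

*(ii) $\operatorname{ind}(f(\mu_0,\cdot),K_0,\Omega)\ne0$ for small balls $\Omega$ centered at $x_0$.*

*Then conclusions (a) and (b) of Theorem 1.1 hold.*

*Proof* For each small ball $\Omega$, the function $\alpha$ has a positive lower bound on $K_0\cap\partial\Omega$. So Theorem 2.1 applies with some $c>0$. Since $f(\mu,\cdot)\to f(\mu_0,\cdot)$ uniformly on $\overline\Omega$, the set $S(\mu,\lambda)$ meets $\Omega$ for all $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$. □

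Let us check that this theorem contains Theorem 1.1. Assume condition (i) of that theorem and take $B(x_0,4a)\subset Z_0\cap X_0$. Since $\pi(\lambda_0,x_0)=x_0$, we have $\operatorname{dist}(x_0,K(\lambda))<a$ for $\lambda$ near $\lambda_0$. If $|z-x_0|\le a$, every nearest point of $K(\lambda)$ to $z$ lies in $X_0$ and hence equals $\pi(\lambda,z)$. The distance functions therefore converge uniformly on $W=B(x_0,a/2)$, so $d(\lambda)\to0$. For a unit normal $v$ at $x\in K(\lambda)\cap W$ we have $\pi(\lambda,x+av/2)=x$. This gives (2) with the *constant* radius $r=a/2$. (The hypothesis in [14] and in [9, Theorem 2.1] is localized at $x_0-f(\mu_0,x_0)$, and we do not claim to cover it.)

We turn to the lower bound. From now on $f$ is fixed and only the set is perturbed. Smooth means $C^\infty$. Points of $R^m\times R^k$ are written $x=(x',x'')$. A matrix is *symmetric definite* if it is symmetric and either positive or negative definite.

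**Definition 2.2** A solution $x_0\in S(f,K_0)$ is *nondegenerate* if $f$ is smooth near $x_0$, $f(x_0)\ne0$, and the following hold.

(a) There are a closed convex cone $C\subset R^k$ and a smooth local diffeomorphism $\Xi$ of $R^m\times R^k=R^n$, $m\ge1$, such that $\Xi(0)=x_0$, $D\Xi(0)$ is orthogonal, and $\Xi^{-1}(K_0)=R^m\times C$ near $0$.

(b) The field $\hat f=(D\Xi)^T(f\circ\Xi)=(\hat f',\hat f'')$ satisfies $\langle\hat f''(0),y\rangle>0$ for all $y\in C\setminus\{0\}$.

(c) The *reduced Jacobian* $A=D_{x'}\hat f'(0)/|f(x_0)|$ is invertible.

We then define a norm by $\|h\|_A=|Ah'|+|h''|$, where $(h',h'')=D\Xi(0)^{-1}h$.

Conditions (a) and (b) are cone reducibility and strict complementarity (see [2]). They hold for smooth equality and inequality constraints with independent active gradients and positive multipliers for the active inequalities. In that case $|f(x_0)|A$ is the Jacobian of the Lagrangian, restricted as a bilinear form to the tangent space of the active constraints.

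**Theorem 2.3** *Let $x_0$ be a nondegenerate solution and let $\varepsilon>0$. For every sufficiently small $b>0$ there is $\eta>0$ such that the following assertions hold with $W=B(x_0,2b)$, whenever $0<r\le\eta$ and $0<d\le\eta r$:*

*(a) for every $K\in\mathcal K(d,r)$, the set $S(f,K)\cap B(x_0,b)$ is nonempty and all its points satisfy*

$$\|x-x_0\|_A\le(2+\varepsilon)\sqrt{d/r};$$

*(b) if $A$ is not symmetric definite, then for some $K\in\mathcal K(d,r)$ all points of $S(f,K)\cap B(x_0,b)$ satisfy*

$$\|x-x_0\|_A\ge(2-\varepsilon)\sqrt{d/r}.$$

We need two lemmas. The first reduces (b) to two variables, and the second contains the construction.

**Lemma 2.2** *Let $V$ be an invertible $m\times m$ matrix that is not symmetric definite. Then there is a plane $E\subset R^m$ on which the bilinear form $\langle V\cdot,\cdot\rangle$ is nondegenerate and not symmetric definite.*

*Proof* If $V$ is symmetric, take the span of two eigenvectors whose eigenvalues have opposite signs. Otherwise the polynomial $\langle Vp,q\rangle-\langle Vq,p\rangle$ is not identically zero. It suffices to show the same for

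$$\Delta(p,q)=\langle Vp,p\rangle\langle Vq,q\rangle-\langle Vp,q\rangle\langle Vq,p\rangle,$$

since a pair at which both polynomials are nonzero spans the required plane.

If $V$ is skew-symmetric, then $\Delta(p,q)=\langle Vp,q\rangle^2$. If not, choose $p$ with $\langle Vp,p\rangle\neq0$ and put $H=\{q:\langle Vq,p\rangle=0\}$. The form is nondegenerate on $H$, because $R^m=H\oplus Rp$ and $V$ is invertible. If $\Delta(p,\cdot)$ vanishes on $H$, then the form is skew-symmetric on $H$, and so $\Delta$ is nonzero on some pair in $H$. □

**Lemma 2.3** *Let $G$ be a smooth map from a neighborhood of $(0,0)\in R^2\times R$ to $R^2$ with $G(0,0)=0$. Suppose that $A_0=D_\xi G(0,0)$ is invertible and not symmetric definite. For each $\varepsilon>0$ there are a disc $D$ centered at $0$ and $\eta>0$ with the following property. If $0<r\le\eta$ and $0<d\le\eta r$, then some $\psi\in C^\infty(R^2)$ satisfies $|\psi|<d$ and $\nabla^2\psi\ge-I/r$ everywhere, and*

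$$|\nabla\psi(\xi)|\ge(2-\varepsilon)\sqrt{d/r}$$

*at every solution $\xi\in D$ of*

$$G(\xi,\psi(\xi))+\nabla\psi(\xi)=0. \tag{8}$$

*Proof* Let $\varepsilon$ be small and put $s=\sqrt{d/r}$. Constants in $O(\cdot)$ depend only on $G$. Terms $o(\cdot)$ refer to $\eta\to0$ with $\varepsilon$ fixed. It is enough to construct $\psi$ on the doubled disc $2D$ so that

$$|\psi|\le(1+O(\varepsilon))d,\qquad\nabla\psi=o(1),\qquad\nabla^2\psi\ge-\frac{1+O(\varepsilon)}rI, \tag{9}$$

and $|\nabla\psi|\ge(2-O(\varepsilon))s$ at the solutions of (8) in $D$. Indeed, multiplication by a fixed cutoff function with values in $[0,1]$, equal to $1$ on $D$, changes the lower Hessian bound by $o(1/r)$. The factors $1+O(\varepsilon)$ are then absorbed by adjusting $d$, $r$ and $\varepsilon$.

Fix $P\in C^\infty(R)$ such that $P'$ has compact support and

$$|P|\le1,\qquad0\le P'\le1,\qquad P'=1\text{ near }0,\qquad P''\ge-(1+\varepsilon)/4.$$

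To obtain $P'$, mollify the function that equals $1$ on $[-t_0,t_0]$, then decreases to $0$ with slope $-(1+\varepsilon)/4$, and vanishes elsewhere. Its integral $2t_0+2/(1+\varepsilon)$ is at most $2$ for small $t_0$.

Consider the one-form $\omega=G(\xi,0)\cdot\mathrm d\xi$ and the field $Z=JG(\cdot,0)$, where $J$ is the rotation by $\pi/2$. The form $\omega$ vanishes along the orbits of $Z$. Let $\lambda_1,\lambda_2$ be the eigenvalues of $JA_0$. They are nonzero.

We use Sternberg's theorem [15]: if $\lambda_i\ne j_1\lambda_1+j_2\lambda_2$ for $i=1,2$ and all integers $j_1,j_2\ge0$ with $j_1+j_2\ge2$, then a smooth local diffeomorphism tangent to the identity transforms $Z$ into its linear part. The hypothesis holds whenever $\lambda_1$ and $\lambda_2$ have the same nonzero real part.

*Case 1: the eigenvalues are real.* Then $Z$ has a smooth invariant curve through $0$. If $\lambda_1=\lambda_2$, take an eigenline in Sternberg's coordinates. Otherwise order the eigenvalues so that $\lambda_2/\lambda_1<1$, and substitute $\xi_2=\xi_1p$ in eigencoordinates. The resulting smooth field in $(\xi_1,p)$ has a saddle with eigenvalues $\lambda_1$ and $\lambda_2-\lambda_1$. By the stable manifold theorem [8, Chapter IX], its two separatrices are smooth. One is $\xi_1=0$. The other is a graph $p=p(\xi_1)$, which gives the curve.

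Choose smooth coordinates $w=(w_1,w_2)$, with $w(0)=0$ and orthogonal derivative at $0$, in which this curve is $w_2=0$. Then $\omega(\partial/\partial w_1)=a(w)w_2$ for a smooth function $a$. Since $A_0$ is invertible, $a(0)\ne0$. Take $D$ so small that $|a|\ge|a(0)|/2$ and $|\nabla w_2|=1+O(\varepsilon)$ on $2D$. Put

$$\psi=d\,P(w_2/\delta),\qquad\delta=\tfrac12\sqrt{rd}.$$

Since $d/\delta=2s$ and $d/\delta^2=4/r$, the bounds (9) hold. At a solution of (8) we have $\omega+\mathrm d\psi=O(d)$. Evaluating on $\partial/\partial w_1$ gives $w_2=O(d)=o(\delta)$. Hence $P'(w_2/\delta)=1$ and $|\nabla\psi|=(2+O(\varepsilon))s$.

*Case 2: the eigenvalues are not real.* A nonzero vector $h$ with $\langle A_0h,h\rangle=0$ would be an eigenvector of $JA_0$. So the symmetric part of $A_0$ is definite. By hypothesis $A_0$ is then not symmetric, that is, $\operatorname{tr}JA_0\ne0$. Thus Sternberg's theorem applies.

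Up to sign, $\omega$ is the contraction of the area form with $Z$. Linearize $Z$, and then normalize the symmetric part of $A_0$ by a linear change of variables. This gives smooth coordinates $u=u(\xi)$ in which

$$\omega=g\,\omega_0,\qquad\omega_0=\kappa q\,\mathrm dq+\beta q^2\,\mathrm d\varphi.$$

Here $(q,\varphi)$ are the polar coordinates of $u$, $\kappa=\pm1$, $\beta\neq0$, and $g$ is smooth with $g(0)=1$. Let $Q$ be the derivative of $u$ at $0$ and put $\Gamma=\|Q\|\sqrt{1+\beta^{-2}}$. Take $D$ so small that, on $2D$, we have $|g-1|\le\varepsilon$ and the derivative of $u$ has norm at most $(1+\varepsilon)\|Q\|$.

We first join two spiral leaves into a smooth curve through $0$. Fix a smooth function $\zeta:R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. With $\ell=\sqrt{\varepsilon d}$, set

$$\chi_0=\kappa\int_q^\infty t\,(1-\zeta(t/\ell))\,\mathrm dt,\qquad\Theta(q)=\Theta_0+\frac\kappa\beta\int_0^q\zeta(t/\ell)\frac{\mathrm dt}t.$$

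The constant $\Theta_0$ will be chosen later. The function $\chi_0$ is smooth in $u$, vanishes for $q\ge\ell$, and satisfies $|\chi_0|\le\varepsilon d/2$, $\nabla\chi_0=O(\ell)$ and $\nabla^2\chi_0=O(1)$. The formula

$$w=q\,(\cos(\varphi+\Theta),\ \sin(\varphi+\Theta))$$

defines a diffeomorphism of the $u$-plane that is a rotation near $0$. We have $|q\Theta'|\le1/|\beta|$ and $q^2\Theta''=O(1)$. So the first derivatives of $w$ and of its inverse are $O(1)$, and the second derivatives of $w$ are $O(1/\max\{q,\ell\})$. Moreover,

$$\omega_0+\mathrm d\chi_0=\beta q^2\,\mathrm d(\varphi+\Theta)=\beta(w_1\,\mathrm dw_2-w_2\,\mathrm dw_1). \tag{10}$$

Now define

$$\chi=\chi_0+d\,P(w_2/\delta),\qquad\psi=g\chi,\qquad\delta=\tfrac12\Gamma\sqrt{rd}.$$

Since $r\le\eta$, we have $\delta=o(\ell)$ and $\ell=o(s)$. In the polar frame $(e_q,e_\varphi)$,

$$\nabla_uw_2=\sin(\varphi+\Theta)\,e_q+\cos(\varphi+\Theta)\,(q\Theta'e_q+e_\varphi). \tag{11}$$

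On the support of $P'(w_2/\delta)$ we have $w_2=o(\ell)$. At each point of this set, either $q\le\ell/2$ and $\Theta'=0$, or $\sin(\varphi+\Theta)=o(1)$. In both situations (11) gives $|\nabla_\xi w_2|\le(1+O(\varepsilon))\Gamma$. Furthermore,

$$\nabla_\xi^2\psi=\frac{4g}{\Gamma^2r}P''(w_2/\delta)\,\nabla_\xi w_2\otimes\nabla_\xi w_2+O(1+s/\ell),$$

and $s/\ell=(\varepsilon r)^{-1/2}=o(1/r)$. This proves the Hessian bound in (9). The other two bounds follow directly from the definition of $\psi$.

At a solution of (8) we have $\omega_0+\mathrm d\chi=O(d)$. By (10), this reads

$$\beta w_2=O(d),\qquad\beta w_1+\frac{2s}\Gamma P'(w_2/\delta)=O(d).$$

Since $d=o(\delta)$, it follows that $P'(w_2/\delta)=1$ and $w=w^*+O(d)$, where $w^*=(-2s/(\beta\Gamma),0)$.

Let $u^*$ be the point corresponding to $w^*$. For small $\eta$ we have $|u^*|>2\ell$. So by (11), $\nabla_uw_2(u^*)$ has length $\sqrt{1+\beta^{-2}}$. As $\Theta_0$ varies, this vector rotates through all directions. We fix $\Theta_0$ so that $|Q^T\nabla_uw_2(u^*)|=\Gamma$. All the preceding estimates are uniform in $\Theta_0$.

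At a solution of (8) we have $u-u^*=O(d)$. Hence $\xi=o(1)$, $\chi_0$ vanishes nearby, and $\nabla_uw_2(u)=\nabla_uw_2(u^*)+O(d/s)$, where $d/s=o(1)$. Therefore $|\nabla_\xi w_2|=\Gamma+o(1)$ and $|\nabla\psi|=(2+o(1))s$. □

*Proof of Theorem 2.3* We first remove $\Xi$. Normal cones transform by $(D\Xi)^T$, so solutions for $f$ correspond to solutions for $\hat f$. On balls of radius $O(b)$, both $\Xi$ and $\Xi^{-1}$ are $(1+O(b))$-Lipschitz. For either map, Taylor's formula gives

$$\langle D\Xi(x)^Tv,y-x\rangle=\langle v,\Xi(y)-\Xi(x)\rangle+O(|v||y-x|^2).$$

Inequality (2) is automatic when $|y-x|\ge2r$, so we may intersect a set with the closed ball of radius $3b$ before mapping it. Thus the change of variables alters $d$, $r$ and $\|x-x_0\|_A$ only by factors $1+O(b+r)$.

It therefore suffices to treat $\Xi=I$ for all small $b$, with $W=B(0,3b/2)$ in (a) and $W=R^n$ in (b). After scaling $f$, we have $K_0=R^m\times C$ and $f(0)=(0,e)$ with $|e|=1$. Every $v\in N_C(y)$ is orthogonal to $y$, so Definition 2.2(b) gives

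$$v\in N_C(y)\text{ with }v\text{ close to }-e\quad\Longrightarrow\quad y=0. \tag{12}$$

(a) The vector $-e$ is interior to the polar cone of $C$. Hence $F_\rho(x)=(\rho f'(x),x'')$ near $0$. So $0$ is an isolated solution of index $\operatorname{sgn}\det A$, and Theorem 2.1 with a small $c$ gives a solution in $B(0,b)$.

Let $x$ be any such solution and put $s=\sqrt{d/r}$. Apply Lemma 2.1 to $v=-f(x)/|f(x)|$. Since $K_0$ is convex we may let $R\to\infty$, which yields $|\nu-v|\le2s$ and $|p-x|\le4rs$. Here $\nu'=0$, and $p''=0$ by (12). Thus

$$|f'(x)|\le2s|f(x)|,\qquad|x''|\le4rs.$$

Since $f'(x)=Ax'+O(|x''|+|x|^2)$, we conclude that $\|x\|_A\le(2+O(b+r))s$.

(b) Let $\psi\in C^\infty(R^m)$ satisfy $|\psi|<d$ and $\nabla^2\psi\ge-I/r$. Consider the closed set

$$K=\{(x',y+te):\ x'\in R^m,\ y\in C,\ \psi(x')\le t\le d\}.$$

Its Hausdorff distance from $K_0$ is at most $d$. To verify (2), let $v=(v',v'')$ be normal to $K$ at $x=(x',y+te)$, and let $\bar x=(\bar x',\bar y+\bar te)\in K$. Varying $y$ shows that $v''\in N_C(y)$.

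If $t>\psi(x')$, varying $x'$ and $t$ gives $v'=0$ and $\langle v'',e\rangle(\bar t-t)\le0$. So $\langle v,\bar x-x\rangle\le0$.

If $t=\psi(x')$, increasing $t$ gives $\tau:=-\langle v'',e\rangle\ge0$, and moving along the graph of $\psi$ gives $v'=\tau\nabla\psi(x')$. Then

$$\langle v,\bar x-x\rangle\le\tau\big(\langle\nabla\psi(x'),\bar x'-x'\rangle+\psi(x')-\psi(\bar x')\big)\le\frac{|v|}{2r}|\bar x-x|^2.$$

Hence $K\in\mathcal K(d,r)$.

Suppose now that $x\in S(f,K)\cap B(0,b)$, and take $v=-f(x)$. Then $\langle v'',e\rangle<0$, which forces $t=\psi(x')$. Also $y=0$ by (12). Therefore

$$\tilde G(x',\psi(x'))+\nabla\psi(x')=0,\qquad\text{where }\ \tilde G(x',t)=\frac{f'(x',te)}{\langle f''(x',te),e\rangle}. \tag{13}$$

Note that $\tilde G(x',t)=Ax'+O(|x'|^2+|t|)$.

Apply Lemma 2.2 to $V=A^{-1}$ and write $x'=(\xi,z)\in E\times E^\perp$. The $E$-block of $A^{-1}$ is invertible. By block inversion, the $E^\perp$-block of $A$ is invertible, and its Schur complement $A_0$ is the inverse of the $E$-block of $A^{-1}$. In particular, $A_0$ is not symmetric definite.

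By the implicit function theorem, near the origin the $E^\perp$-component of $\tilde G$ vanishes exactly on a smooth graph $z=z(\xi,t)$. Let $G(\xi,t)$ be the $E$-component of $\tilde G$ on this graph. Then $D_\xi G(0,0)=A_0$. Take $\psi=\psi(\xi)$ from Lemma 2.3 and regard it as a function on $R^m$.

For small $b$, the $E^\perp$-component of (13) places the solution on the graph, and the $E$-component is then (8) with $\xi\in D$. Consequently $|\tilde G(x',\psi(x'))|\ge(2-\varepsilon)s$. Since $d=o(s)$, we obtain $|Ax'|\ge(2-2\varepsilon)s$ for small $b$ and $\eta$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

We can now answer the question of the introduction for arbitrary prescribed rates.

**Corollary 2.1** *Let $x_0$ be a nondegenerate solution whose reduced Jacobian is not symmetric definite, and let $W$ be a sufficiently small ball centered at $x_0$. Let $d(\lambda)\ge0$ and $r(\lambda)\in(0,R]$ be given, with $d(\lambda)\to d(\lambda_0)=0$ as $\lambda\to\lambda_0$. Then the following are equivalent:*

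*(a) the conclusions of Theorem 1.1 hold for every multifunction with $K(\lambda_0)=K_0$ and $K(\lambda)\in\mathcal K(d(\lambda),r(\lambda))$;*

*(b) $d(\lambda)/r(\lambda)\to0$ as $\lambda\to\lambda_0$.*

*Proof* Take $b,\eta$ from Theorem 2.3 with $\varepsilon=1$. If (b) holds, apply Theorem 2.3(a) with the radius $\min\{r(\lambda),\eta\}$. When $d(\lambda)=0$, the point $x_0$ itself is a solution.

If (b) fails, there is $c\in(0,\eta]$ such that $cr(\lambda)\le d(\lambda)\le c\eta$ for parameters $\lambda$ in every neighborhood of $\lambda_0$. For these $\lambda$, choose $K(\lambda)\in\mathcal K(cr(\lambda),r(\lambda))$ by Theorem 2.3(b). For the others put $K(\lambda)=K_0$. Along the former parameters, no solution in $B(x_0,b)$ satisfies $\|x-x_0\|_A<\sqrt c$. So lower semicontinuity fails. □

The next result shows that neither sign of symmetric definite matrices can be admitted in Theorem 2.3(b). Its first case is the classical persistence of minimizers [13].

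**Proposition 2.1** *Let $x_0\in W$ be a nondegenerate solution, and suppose that $f=g\nabla\Phi$ near $x_0$ with $g>0$ and $\Phi$ smooth. Assume one of the following:*

*(i) $A$ is positive definite;*

*(ii) $A$ is negative definite, $k=1$, and $C$ is a half-line.*

*Then there are $L,\eta>0$ such that $\operatorname{dist}(x_0,S(f,K))\le L\sqrt d$ for all $K\in\mathcal K(d,r)$ with $0<d<\min\{\eta,r\}$.*

*Proof* Normalize $\Phi(x_0)=0$ and fix a small closed ball $\overline B$ about $x_0$.

In case (i), Taylor expansion in the coordinates $\Xi$ gives $\Phi(x)\ge\gamma|x-x_0|^2$ on $K_0$ near $x_0$, for some $\gamma>0$. A minimizer $x$ of $\Phi$ on $K\cap\overline B$ satisfies $\Phi(x)\le O(d)$ and lies within $d$ of $K_0$. So $|x-x_0|=O(\sqrt d)$. In particular $x$ is interior to $\overline B$, and hence is a solution.

In case (ii), we similarly have $\Phi(x)\le-\gamma|x-x_0|^2$ outside $K_0$ near $x_0$. We may assume $d<r\le2d$. Each $z\in\overline B\setminus K$ is within $r$ of a point whose distance to $K$ is at least $r$: if necessary, move $z$ along the normal ray from $\Pi_K(z)$. Such a point is outside $K_0$. Hence

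$$\Phi(z)\le-\gamma|z-x_0|^2+O(d)\qquad(z\in\overline B\setminus K).$$

On the other hand, $x_0-2d\,f(x_0)/|f(x_0)|$ is not in $K$. A maximizer $x$ of $\Phi$ on the closure of $\overline B\setminus K$ therefore satisfies $|x-x_0|=O(\sqrt d)$.

Since $\nabla\Phi(x)\ne0$, we have $x\in\partial K$. Near $x$ the set $K$ contains $\{\Phi>\Phi(x)\}$, so $N_K(x)$ lies in the ray spanned by $-\nabla\Phi(x)$. Projecting nearby exterior points onto $K$ and using the closed graph of $N_K$ shows that $N_K(x)\ne\{0\}$. Thus $x$ is a solution. □

We do not determine the worst displacement in the remaining cases where $A$ is symmetric definite.

We close with two examples. The first shows that strong monotonicity gives no protection.

**Example 2.1** Let $K_0=\{x\in R^3:x_3\ge0\}$ and

$$f(x)=(x_1-\beta x_2,\ \beta x_1+x_2,\ 1+x_3).$$

This map is affine and strongly monotone. The origin is a nondegenerate solution of index $1$, with $A=I+\beta J$. For $\beta=0$, the displacement is $O(\sqrt d)$ for every $r>d$, by Proposition 2.1. For every $\beta\neq0$, however small, the worst displacement has order $\sqrt{d/r}$ in the range of Theorem 2.3. In particular, the condition $d/r\to0$ in Theorem 2.2 cannot be replaced by $d/r\le c$ for any $c>0$.

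**Example 2.2** Both constants in Theorem 2.1 are best possible.

(a) *The value $c=1$ cannot be allowed.* Let $K_0=W=R^2$ and $f_0(x)=(x_1-x_2,x_1+x_2)$. Then $\alpha=\infty$ away from $0$, and the index is $1$. The set $\{x:|x|\ge\lambda\}$ belongs to $\mathcal K(\lambda,\lambda)$. It carries no solution at all, because $f_0(x)$ is never a multiple of $x\neq0$.

(b) *For each $c\in(0,1)$, the angle $\theta=\theta_c$ cannot be decreased.* Put $\kappa=\tan(\theta/2)$ and $l(x)=x_2+\kappa x_3$. Let $W=R^3$, $K_0=\{x_3\ge0\}$ and

$$f_0(x)=\big(2l(x),\ -2x_1,\ 1-x_1^2-l(x)^2\big).$$

Then $|f_0|=1+x_1^2+l^2$. We have $\alpha(x)=2\arctan|x|$ on $\partial K_0$ and $\alpha=\infty$ in the interior. The origin is the only solution. It is nondegenerate with $\det A=4$, so its index is $1$. Thus Theorem 2.1 applies to $B(0,t)$ exactly when $t>\kappa$.

In the $(x_2,x_3)$-plane, consider the curve formed by

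$$\{(u,-c):u\le-\sin\theta\},\qquad\{(-\sin\phi,\ c-1+\cos\phi):0\le\phi\le\theta\},\qquad\{(u,c):u\ge0\}.$$

In the rotated frame whose vertical direction is $(-\kappa,1)$, this curve is the graph of a Lipschitz function $h(t)$. Let $Y$ be its epigraph. The function

$$t+\frac{h'(t)}{\sqrt{1+h'(t)^2}}$$

is nondecreasing: it increases on the half-lines, jumps upward at the corner, and is constant on the arc. The corresponding function is constant on every upper unit semicircle. By comparison, a unit semicircle tangent to the graph, or passing through the corner with an intermediate slope, lies on or below the graph. So $Y$ is $1$-prox-regular. Also $\{x_3\ge c\}\subset Y\subset\{x_3\ge-c\}$.

For $0<\lambda<1$, translate $Y$ in the $x_2$-direction to a set $Y_\lambda$ whose boundary meets the line $l=0$ at the point of the arc with $\phi=(1-\lambda)\theta$. This line is vertical in the rotated frame, so there is no other intersection. Put

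$$K(\lambda)=R\times\lambda Y_\lambda\in\mathcal K(c\lambda,\lambda).$$

A solution on $K(\lambda)$ must be a boundary point with $l=0$ at which $(-2x_1,1-x_1^2)$ is a positive multiple of $(-\sin\phi,\cos\phi)$. Hence the solution is unique and has $x_1=\tan((1-\lambda)\theta/2)$. It tends to $(\kappa,0,0)$ as $\lambda\to0$.

So for every $t<\kappa$, the ball $B(0,t)$ contains no solution for small $\lambda$. On its boundary $\alpha\ge2\arctan t$, and this bound is arbitrarily close to $\theta_c$. □
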